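# Strong Equilibration at Long Times on Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that few-body observables equilibrate at infinite temperature for an open set of time-independent qubit Hamiltonians of bounded degree. The interaction graph is a locally sparse expander of large constant degree. The couplings are frustrated rotations or reflections of the Heisenberg interaction, and any sufficiently weak few-body perturbation is allowed. An example is $\sum_{xy}(\pm X_xX_y\pm Y_xY_y\pm Z_xZ_y)$ with random signs on a random regular graph with $n$ vertices. In this example, the autocorrelation of every sum of local observables orthogonal to $H$ decays exponentially until it reaches $n^{-\Omega(1)}$. Its mean square is $O(1/\log n)$ on every time window of length at least $\log n$, however late. On the infinite regular tree of large degree, connected local correlations decay exponentially for all time, including for the Heisenberg model. The proof rests on an operator inequality stating that operator size accelerates in every direction except that of the energy.

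## 1 Introduction

Does an interacting quantum system forget every local quantity except its energy? Cedillo Vayson de Pradenne, Cotler and Huang [CCH26] showed that this question governs Hamiltonian learning from a single long evolution. For broad bounded-degree ensembles, they proved that each normalized sum of local observables orthogonal to $H$ loses a $1/\mathrm{poly}(n)$ fraction of its infinite-temperature autocorrelation. They call this *weak equilibration*. Their numerics suggest that almost all of the autocorrelation is lost, and they leave stronger decay, cross-correlations and time-averaged projections open.

A lower bound on $[H,A]$ shows only that $A$ moves. It is compatible with many-body localization, where $A$ moves slightly and then keeps most of its memory forever. To prove decay, one must show that $A$ leaves the space of local operators and rarely returns.

We prove this for a class of Hamiltonians on expander graphs. The local dimension is two, and the degree and locality stay fixed as $n$ grows. The hypotheses are deterministic and stable under perturbation. The bounds are uniform over observables, which may be extensive and may depend on $H$.

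The mechanism is operator growth. Let $\mathcal N$ multiply each Pauli string by its weight. Commuting with a two-body Pauli changes the weight by exactly one, so the Heisenberg generator has the form $a^\dagger-a$, where $a^\dagger$ raises the weight. The velocity of $\mathcal N$ is then $P=a+a^\dagger$, and its acceleration is $2[a,a^\dagger]$. Our main estimate is
$$[a,a^\dagger]\ \succeq\ \tfrac16\,\mathcal N-h_0^\dagger h_0 ,$$
where $h_0$ removes one factor of the Hamiltonian from an operator. On a random regular graph it holds up to weights linear in $n$. A positive-commutator argument then shows that the whole distribution of $P$ drifts to infinity, which forces correlations to decay.

## 2 Results

### 2.1 Setup and notation

Write $\tau(A)=2^{-n}\operatorname{tr}A$, $\langle A,B\rangle=\tau(A^\dagger B)$, $\|A\|^2=\langle A,A\rangle$, and $A(t)=e^{iHt}Ae^{-iHt}$. An operator is *$k$-local* if it is a linear combination of Pauli strings of weight at most $k$, with no geometric restriction.

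Let $\Gamma$ be a simple $D$-regular graph on $n$ qubits with edge set $E$. Each edge carries a real orthogonal $3\times3$ matrix $O_{xy}=O_{yx}^{\mathsf T}$. We study
$$H=H_0+V,\qquad H_0=\frac1{2\sqrt D}\sum_{xy\in E}\sum_{\mu,\nu=1}^3O_{xy}^{\mu\nu}\,\sigma_x^\mu\sigma_y^\nu .$$
Here $V=\sum_Qv_QQ$ is a real combination of nonidentity Pauli strings of weight at most $r$, with $\sum_{Q\ni x}|v_Q|\le v_0$ at every qubit $x$.

For $2\le g\le n$, call $(\Gamma,O)$ *$g$-admissible* if the following hold.

- **(A1) Expansion.** The second largest adjacency eigenvalue is at most $D/20$.
- **(A2) Local sparsity.** Every set $X$ of at most $g$ vertices spans at most $1.01|X|$ edges.
- **(A3) Frustration.** The symmetric $3n\times3n$ matrix $W$ with blocks $\det(O_{xy})O_{xy}$ on edges, and zero elsewhere, has largest eigenvalue at most $D/20$.

Condition (A3) excludes a conserved total spin.

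**Example.** Take a uniformly random $D$-regular graph, and let each $O_{xy}$ be diagonal with independent uniform signs. For fixed $D$, the following hold with probability $1-o(1)$.

- The second eigenvalue is at most $2\sqrt{D-1}+o(1)$ [Fri08].
- Every set $X$ of at most $\alpha n$ vertices has at least $(D-2.02)|X|$ outgoing edges, for some $\alpha=\alpha(D)>0$ [HLW06, §4.6].
- A uniformly random signing of the graph has norm at most $2\sqrt{D-1}+o(1)$ [MOP20].

The matrix $W$ is a direct sum of three such signings. So for large $D$ the model is $\alpha n$-admissible.

Throughout, $\mathcal W$ is either of two spaces of observables:

1. all $k$-local operators orthogonal to $I,H,\dots,H^k$;
2. all operators orthogonal to $H$ in the span of a family of at most $kn$ nonidentity Pauli strings of weight at most $k$.

The second choice includes the geometrically local search spaces of [CCH26].

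**Standing assumptions.** There is an absolute constant $D_0$ such that the results below hold for all $D\ge D_0$, $r\ge2$ and $k\ge1$. The positive constants $v_0,\gamma,K$ depend only on $D,r$, and $C$ depends only on $D,r,k$. The values of $K$ and $C$ may change between lines. Except in Theorem 4, $(\Gamma,O)$ is $g$-admissible.

### 2.2 Strong equilibration

Let $\rho$ be a product of independent, uniformly random single-qubit Pauli eigenstates.

**Theorem 1 (Exponential decay).** *For every $A\in\mathcal W$ with $\|A\|=1$ and every real $t$,*
$$\mathbb E_\rho\,|\operatorname{tr}(\rho A(t))|^2\le C\Big(e^{-\gamma|t|}+\frac{e^{K|t|}}g\Big).$$
*The same bound holds for $|\langle B,A(t)\rangle|^2$, for every $k$-local $B$ with $\|B\|=1$.*

The first term dominates up to the time $T_*=(\log g)/(K+\gamma)$. The next result has no restriction on time.

**Theorem 2 (Arbitrarily long times).** *For every operator $B$, every real $t_0$ and every $T>0$,*
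$$\frac1T\int_{t_0}^{t_0+T}\max_{A\in\mathcal W,\ \|A\|=1}|\langle B,A(t)\rangle|^2\,dt\le C\Big(\frac1T+\frac1{\log g}\Big)\|B\|^2 .$$

Taking $B\in\mathcal W$ bounds its mean-square autocorrelation. No assumption on the spectrum of $H$ is needed.

**Corollary 3 (Eigenstates and the plateau).**

*(a) For every orthonormal eigenbasis of $H$ and every $A\in\mathcal W$ with $\|A\|=1$,*
$$2^{-n}\sum_i|\langle E_i|A|E_i\rangle|^2\le C/\log g .$$

*(b) Suppose also that the differences $E_i-E_j$, $i\ne j$, are all distinct. Then, outside a set of times of upper density at most $(4n)^{2k}2^{-n/2}$,*
$$\max_{A,B\in\mathcal W,\ \|A\|=\|B\|=1}|\langle B,A(t)\rangle|\le C/\log g .$$

The dynamic commutator gap of [CCH26] is $\pi_U=\min_A\big(2-2\langle A,A(t)\rangle\big)$, over normalized Hermitian $A\perp H$ in the search space. Their lower bound is inverse-polynomial. For our models, Theorem 1 gives $\pi_U\ge2-Ce^{-\gamma t/2}$ at every $t\in[0,T_*]$. Under its gap hypothesis, Corollary 3(b) gives $\pi_U\ge2-C/\log g$ at almost all very late times.

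**Theorem 4 (The infinite tree).** *On the infinite $D$-regular tree, let the $O_{xy}$ be arbitrary orthogonal matrices, and let $V$ be as above and of finite range. For all finitely supported $k$-local $A,B$ with $\tau(A)=0$, and all real $t$,*
$$|\langle B,A(t)\rangle|\le Ce^{-\gamma|t|/2}\|A\|\,\|B\| .$$

The choice $O_{xy}=I$, $V=0$ is the spin-$\frac12$ Heisenberg model on the Bethe lattice.

### 2.3 Acceleration of operator size

We view operators as vectors in $\bigotimes_x(\mathbb C|0\rangle\oplus\mathbb C^3)$, with $|0\rangle=I$ and $|\mu\rangle=\sigma^\mu$. A site is *occupied* if it carries a nonidentity Pauli. Let $n_x$ be its occupation, and let $\mathcal N=\sum_xn_x$ be the *size*.

Put $b_{x\mu}=|0\rangle\langle\mu|_x$ and $R_{x\mu}=\frac i2[\sigma_x^\mu,\cdot\,]$. The map $R_\mu$ is real antisymmetric, kills $|0\rangle$, and sends $v\in\mathbb C^3$ to $v\times e_\mu$. Also $\frac12\{\sigma^\mu,\cdot\}=b_\mu+b_\mu^\dagger$. Hence $i[H_0,\cdot\,]=a^\dagger-a$, where
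$$a=\sum_{e\in E}a_e,\qquad a_{xy}^\dagger=\frac1{\sqrt D}\sum_{\mu,\nu}O_{xy}^{\mu\nu}\big(R_{x\mu}b_{y\nu}^\dagger+b_{x\mu}^\dagger R_{y\nu}\big).$$

For a Pauli string $Q\ne I$, let $b_Q$ be the product of the corresponding $b_{x\mu}$ over its support. For $A=\sum_QA_QQ$, let $b(A)=\sum_{Q\ne I}\overline{A_Q}\,b_Q$. Define
$$h_0=b(H_0)/\|H_0\|,\qquad h=b(H)/\|H\| .$$

**Theorem 5 (Size acceleration).** *On operators of size at most $g/(D+1)$,*
$$[a,a^\dagger]\succeq\tfrac16\mathcal N-h_0^\dagger h_0 .$$

Each occupied site contributes about $2$ to the left side, because it can spread to almost $D$ empty neighbors. Interference between adjacent edges can cancel this gain, and for $H_0$ itself the cancellation is exact. We show that, once the energy direction is removed, interference costs only about $5/3$ per site.

## 3 Discussion

For these models, the picture behind [CCH26] holds in its strong form: the Hamiltonian is the only direction in a local search space that survives the dynamics. Since $V$ is arbitrary, weak disorder does not localize them.

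The results have definite limits. They concern infinite temperature, and $D_0$ is large and not optimized. Euclidean lattices are excluded, and there energy diffusion should rule out a size-independent decay rate. Independent Gaussian couplings are not covered, since at fixed degree they produce rare, almost isolated qubits. We therefore do not settle the behavior of the ensemble simulated in [CCH26].

After time $T_*$ we control averages over time. Choosing both observables after the time is covered only by Corollary 3(b). We do not expect the bound $1/\log g$ to be sharp.

# Appendices

**Roadmap.** Appendix A discusses related work. Appendix B collects locality estimates. Appendix C proves Theorem 5. Appendix D deduces Theorem 1, and Appendix E proves the remaining results.

## A Related work

The closest work is [CCH26], which poses the question and proves weak equilibration for a broader range of graphs and couplings. General equilibration theorems [Rei08, LPSW09] bound fluctuations around a time average without determining that average. We reuse their argument in Corollary 3(b). Thermalization has been derived from translation invariance for suitable initial states [HH19, PC24], and exact local conservation laws have been excluded in specific chains [Shi19].

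Correlations can be computed in dual-unitary circuits [BKP19], which are driven. Random-matrix interactions have been analyzed at large local dimension [ML18, PKP+25]. Ćwikliński [Ćwi26] identifies correlation bounds for constant-range interacting Hamiltonians as the main missing input to his finite-time equilibration theory. We know of no earlier proof of exponential decay of all local correlations for a time-independent, bounded-degree qubit Hamiltonian.

Operator size was studied in [RSS18], and upper bounds on its growth appear in [BGL19, Luc20]. Its relation to Lanczos coefficients and to an approximate $\mathfrak{sl}_2$ algebra [PCA+19, LMZ19] motivates examining its acceleration. Positive commutators are due to Putnam, Kato and Mourre [Put67, Mou81], and the use of $\tanh$ follows Kato [Kat91]. Appendix D is a propagation estimate in the spirit of [HSS99]. Related methods prove return to equilibrium for a small system coupled to a free reservoir [JP96, Mer01]. The new ingredients here are Theorem 5 and the treatment of the conserved energy.

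## B Local superoperators

Write $\mathcal L=i[H,\cdot\,]$, so that $A(t)=e^{t\mathcal L}A$, and write $P=a+a^\dagger$.

A superoperator $\mathcal X=\sum_X\mathcal X_X$ is *$\ell$-body* if each term acts on a set $X$ of at most $\ell$ sites. Its *strength* is $\|\mathcal X\|_{\rm loc}=\max_x\sum_{X\ni x}\|\mathcal X_X\|$. A term *kills the vacuum* if it annihilates $|0\rangle^{\otimes X}$. We call $\mathcal X$ *quiet* if all its terms and their adjoints kill the vacuum. The superoperators $\mathcal L,P,a,\mathcal N$ are quiet and have strength at most $K$.

**Lemma B.1.** *Let $\mathcal X$ be $\ell$-body.*

*(a) If $\mathcal Y$ is $\ell'$-body, then $[\mathcal X,\mathcal Y]$ is $(\ell+\ell'-1)$-body, with strength at most $2(\ell+\ell')\|\mathcal X\|_{\rm loc}\|\mathcal Y\|_{\rm loc}$. If both are quiet, or both have terms killing the vacuum, the commutator has the same property.*

*(b) If $\mathcal X$ is quiet, then*
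$$|\langle\phi,\mathcal X\psi\rangle|\le\|\mathcal X\|_{\rm loc}\|\mathcal N^{1/2}\phi\|\,\|\mathcal N^{1/2}\psi\|,\qquad\|\mathcal X\psi\|\le O_\ell(\|\mathcal X\|_{\rm loc})\,\|\mathcal N\psi\| .$$

*(c) If every term kills the vacuum, then $\|\mathcal X\psi\|\le\sqrt n\,\|\mathcal X\|_{\rm loc}\|\mathcal N^{1/2}\psi\|$.*

*(d) One has $\mathcal X=\langle I,\mathcal XI\rangle+b(\mathcal XI)^\dagger+b(\mathcal X^\dagger I)+\mathcal X^\circ$ with $\mathcal X^\circ$ quiet. The last three summands have strength $O_\ell(\|\mathcal X\|_{\rm loc})$.*

*Proof.* For (a), only overlapping terms contribute. Sum over those whose union contains a given site.

Let $q_X\preceq\sum_{x\in X}n_x$ project onto configurations meeting $X$. In (b) we have $\mathcal X_X=q_X\mathcal X_Xq_X$, so Cauchy–Schwarz gives the first bound. The second follows by splitting $\mathcal X$ according to the change in size, which is at most $\ell$. In (c), apply Cauchy–Schwarz to $\sum_X\|\mathcal X_X\|\,\|q_X\psi\|$.

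For (d), subtract the first three summands from a single term $\mathcal X_X$. The remainder and its adjoint kill the vacuum. Then sum over terms. ∎

For a $k$-local operator $A$, define
$$\zeta(A)=\max_{0\le j\le k}|\tau(h^jA)| .$$
Since $h$ lowers the size, $h^{k+1}A=0$.

**Lemma B.2 (The energy mode).** *Assume $v_0\le1/4$.*

*(a) $\|h\psi\|\le K\|\mathcal N^{1/2}\psi\|$ and $\|(h-h_0)\psi\|\le Kv_0\|\mathcal N^{1/2}\psi\|$.*

*(b) $\|[h,\mathcal L]\psi\|\le Kn^{-1/2}\|\mathcal N\psi\|$.*

*(c) Every $A\in\mathcal W$ with $\|A\|=1$ has $\zeta(A)\le Cn^{-1/2}$.*

*Proof.* We have $\|H_0\|^2=3n/8$ and $\|V\|^2\le nv_0^2$. Thus $h$ has strength at most $K/\sqrt n$, and $h-h_0$ has strength at most $Kv_0/\sqrt n$. Lemma B.1(c) gives (a).

Let $\widehat H=H/\|H\|=h^\dagger I$. Both $[h,\mathcal L]$ and its adjoint annihilate $I$, because $hI=\mathcal LI=\mathcal L\widehat H=0$. By Lemma B.1(a,d), this commutator can be written as a quiet superoperator of strength at most $K/\sqrt n$. This proves (b).

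For (c), put $w_j=(h^\dagger)^jI$, so that $\tau(h^jA)=\langle w_j,A\rangle$. Apply Lemma B.1(d) to left multiplication by $\widehat H$. Apply it also to $[h,h^\dagger]$, which has strength at most $K/n$ and scalar part $1$. By Lemma B.1(b,c), on operators of bounded size,
$$\widehat H\,\cdot\ =h+h^\dagger+O(n^{-1/2}),\qquad[h,h^\dagger]=1+O(n^{-1/2}).$$
It follows that $w_{j+1}=\widehat Hw_j-jw_{j-1}+O(n^{-1/2})$. By induction, $w_j$ is within $Cn^{-1/2}$ of a polynomial of degree $j$ in $\widehat H$. This handles the first choice of $\mathcal W$.

For the second choice, $\langle w_0,A\rangle=\langle w_1,A\rangle=0$. For $j\ge2$, a string of weight at most $k$ splits into $j$ substrings in boundedly many ways. Its coefficient in $w_j$ is therefore at most $Cn^{-j/2}$ in absolute value. Finally, $\sum_Q|A_Q|\le\sqrt{kn}$. ∎

## C Proof of the size-acceleration inequality

Both sides of Theorem 5 preserve size. Fix a size $N\le g/(D+1)$ and a unit vector $\psi$ of that size. Write $\psi(S)\in(\mathbb C^3)^{\otimes S}$ for its component with occupied set $S$. All implied constants in this appendix are absolute.

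Two distinct edges share at most one vertex, so
$$[a,a^\dagger]=\sum_e[a_e,a_e^\dagger]+\sum_yM_y,\qquad M_y=\sum_{\substack{x,z\sim y\\x\ne z}}[a_{xy},a_{yz}^\dagger].\tag{C.1}$$

Let $j_y$ count the occupied neighbors of $y$, and let $m_y=j_y+n_y$. The self-adjoint operator $M_y$ commutes with $m_y$. In a given configuration, call $y$ *heavy* if $m_y>\sqrt D$ and *light* otherwise.

**Lemma C.1 (Counting).** *Every configuration $S$ of size $N$ satisfies $\sum_{y:\,m_y\ge2}m_y\le6N$. In particular, at most $6N/\sqrt D$ vertices are heavy.*

*Proof.* By (A2), $\sum_{y\in S}m_y\le3.02N$. Let $Y=\{y\notin S:j_y\ge2\}$ and $J=\sum_{y\in Y}j_y$. Since $|S\cup Y|\le g$, condition (A2) gives $J\le1.01(N+J/2)$. Hence $J\le2.05N$. ∎

### C.1 Single edges

**Lemma C.2.** *We have $\|a_e\|^2=4/D$ and $\sum_e[a_e,a_e^\dagger]\succeq(1.9-O(1/D))N$.*

*Proof.* The map $a_e^\dagger$ is nonzero only when exactly one endpoint of $e$ is occupied. For orthogonal $O$,
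$$\sum_\mu|v\times e_\mu|^2=2|v|^2,\qquad\sum_{\mu,\mu',\nu,\nu'}\varepsilon_{\alpha\mu\mu'}\varepsilon_{\beta\nu\nu'}O^{\mu\nu}O^{\mu'\nu'}=2\det(O)\,O^{\alpha\beta}.$$
On the subspace with one occupied endpoint, these identities give
$$a_ea_e^\dagger=\frac2D\begin{pmatrix}I&-\det(O_e)O_e\\-\det(O_e)O_e^{\mathsf T}&I\end{pmatrix},$$
which has norm $4/D$.

At least $(D-2.02)N$ edges have exactly one occupied endpoint. The diagonal blocks therefore contribute at least $(2-O(1/D))N$. By (A3), the off-diagonal blocks contribute
$$-\frac2D\sum_{u,v}W_{uv}\langle b_u\psi,b_v\psi\rangle\ge-\frac1{10}\sum_u\|b_u\psi\|^2=-\frac N{10},$$
where $u,v$ range over pairs $(x,\mu)$. At most $1.01N$ edges have both endpoints occupied, and each contributes at least $-4/D$. ∎

### C.2 Heavy vertices

The following bound always holds. We use it only where $y$ is heavy.

**Lemma C.3.** $M_y\succeq-n_yj_y-8$.

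*Proof.* Put $a_y=\sum_{e\ni y}a_e$. Then
$$M_y=[a_y,a_y^\dagger]-\sum_{e\ni y}[a_e,a_e^\dagger]\succeq-a_y^\dagger a_y-4 .$$
Define
$$f_{y\mu}=\frac1{\sqrt D}\sum_{x\sim y}\sum_\nu O_{yx}^{\mu\nu}b_{x\nu},\qquad\Phi_\mu=\frac1{\sqrt D}\sum_{x\sim y}\sum_\nu O_{yx}^{\mu\nu}R_{x\nu}.$$
Then $-a_y=X+Y$, where $X=\sum_\mu R_{y\mu}f_{y\mu}$ removes a neighbor and $Y=\sum_\mu\Phi_\mu b_{y\mu}$ removes $y$. Both vanish unless $y$ is occupied, and their ranges are orthogonal. Restrict to $n_y=1$ and $j_y=j$.

To bound $Y$, split the occupied neighbors into groups of sizes $j_+,j_-$ according to $\det O_{yx}$. Up to a phase, $\sqrt D\,\Phi$ is the difference of the total spins of two groups of spin-one particles. The squared total spin of $j_\pm$ such particles is at most $j_\pm(j_\pm+1)$. The triangle inequality gives
$$\|Y\|^2\le\frac1D\Big(\sum_\pm\sqrt{j_\pm(j_\pm+1)}\Big)^2\le\frac{(j+1)^2}D .$$

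To bound $X$, identify the space $\mathbb C^3$ at each neighbor $x$ with that at $y$ using $O_{yx}$. Then $X=D^{-1/2}\sum_xX_x$, where $X_x$ takes the cross product of the vectors at $y$ and $x$. Thus $X_x^\dagger X_x=1-\mathrm{swap}_{xy}$ when $x$ is occupied.

The sum of these $j$ swaps is a Jucys–Murphy element acting on $(\mathbb C^3)^{\otimes(j+1)}$. Its eigenvalues are contents of boxes in Young diagrams [OV96]. By Schur–Weyl duality these diagrams have at most three rows, so the eigenvalues are at least $-2$. Each output configuration of $X$ arises from $D-j+1$ input configurations. Cauchy–Schwarz now gives
$$\|X\|^2\le\frac{(D-j+1)(j+2)}D .$$

The two bounds add up to $j+2+(j+3)/D\le j+4$. ∎

### C.3 Light vertices

Let $\psi_y$ be the projection of $\psi$ onto configurations where $y$ is light. Define
$$d_{xy}=\frac1{\sqrt3}\sum_{\mu,\nu}O_{xy}^{\mu\nu}b_{x\mu}b_{y\nu},\qquad\eta_y=\frac1{\sqrt D}\sum_{e\ni y}d_e .$$
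With this notation, $h_0=|E|^{-1/2}\sum_ed_e$.

**Lemma C.4.**
$$\sum_y\langle\psi_y,M_y\psi_y\rangle\ge-\sum_{y,\mu}\|n_yf_{y\mu}\psi_y\|^2-\sum_y\|\eta_y\psi\|^2-O(D^{-1/4})N .$$

*Proof.* Each term $[a_{xy},a_{yz}^\dagger]$ has norm at most $8/D$. It preserves the number of occupied sites among $(x,y,z)$ and vanishes if that number is at most one. Split it into blocks according to the initial and final occupation patterns of these three sites.

Fix $m_y=m\ge2$, and consider the blocks in which $x$ and $z$ are both occupied initially. There are $O(m^2)$ such blocks leaving a configuration and $O(mD)$ entering one. By the Schur test, their sum has norm $O(m^{3/2}/\sqrt D)$. The same bound holds for the remaining blocks in which $x$ and $z$ are both occupied finally. For $m\le\sqrt D$, both bounds are $O(D^{-1/4})m$.

The only block left is $110\to011$. Its sum over $x\ne z$ is
$$\sum_{\mu,\nu}[R_{y\mu}^\dagger,R_{y\nu}]\,f_{y\nu}^\dagger f_{y\mu},\tag{C.2}$$
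except that (C.2) also includes terms with $x=z$. These have total norm $O(n_yj_y/D)$. By Lemma C.1, all the errors so far sum over $y$ to $O(D^{-1/4})N$.

We have $[R_\mu^\dagger,R_\nu]=|\mu\rangle\langle\nu|-|\nu\rangle\langle\mu|$. Put $\xi_{\mu\nu}=b_{y\mu}f_{y\nu}\psi_y$. The expectation of (C.2) is
$$\sum_{\mu,\nu}\langle\xi_{\mu\nu},\xi_{\nu\mu}\rangle-\Big\|\sum_\mu\xi_{\mu\mu}\Big\|^2\ \ge\ -\sum_{\mu,\nu}\|\xi_{\mu\nu}\|^2-\frac13\Big\|\sum_\mu\xi_{\mu\mu}\Big\|^2 .$$
To check the inequality, split $\xi$ into traceless symmetric, antisymmetric and scalar parts. The left side has eigenvalues $1,-1,-2$ on these parts, and the right side has $-1,-1,-2$.

The right side equals $-\sum_\mu\|n_yf_{y\mu}\psi_y\|^2-\|\eta_y\psi_y\|^2$. Finally, $\|\eta_y\psi_y\|\le\|\eta_y\psi\|$ because $\eta_y^\dagger\eta_y$ commutes with $m_y$. ∎

Let $\ell(S)$ count the vertices of $S$ that have exactly one neighbor in $S$, that neighbor being light.

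**Lemma C.5 (Only leaves contribute).**
$$\sum_{y,\mu}\|n_yf_{y\mu}\psi_y\|^2\le\sum_S\ell(S)\|\psi(S)\|^2+O(D^{-1/4})N .$$

*Proof.* Fix $y$ and an output configuration $S'\ni y$. The corresponding component of $(f_{y\mu}\psi_y)_\mu$ is $D^{-1/2}$ times a sum over the neighbors $x\notin S'$ of $y$. The summand for $x$ has norm $\|\psi_y(S'\cup\{x\})\|$. Call $x$ *private* if $y$ is its only neighbor in $S'$, and *shared* otherwise.

There are at most $D$ private summands. By Cauchy–Schwarz, the private parts, summed over $y$ and $S'$, have squared norm at most $\sum_S\ell(S)\|\psi(S)\|^2\le N$.

For any $S\supseteq S'$, the number of shared summands is at most
$$p_y(S)=\#\{x\sim y:j_x(S)\ge2\}.$$
Lemma C.1 gives $\sum_{y\in S}p_y(S)\le6N$. The shared parts therefore have total squared norm at most
$$\sum_S\|\psi(S)\|^2\sum_{y\in S\text{ light}}\frac{j_y\,p_y}D\le\frac{6N}{\sqrt D}.$$
The triangle inequality finishes the proof. ∎

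**Lemma C.6 (Local energies).** $\sum_y\|\eta_y\psi\|^2\le0.71N+\|h_0\psi\|^2$.

*Proof.* Let $Z$ be the unsigned vertex–edge incidence matrix. The matrix $ZZ^{\mathsf T}$ is the adjacency matrix plus $D\cdot I$. By (A1), $Z^{\mathsf T}Z/D$ has eigenvalue $2$ on the constant vector and is at most $1.05$ on its complement. Applying this to the family $(d_e\psi)_e$ gives
$$\sum_y\|\eta_y\psi\|^2\le1.05\sum_e\|d_e\psi\|^2+\|h_0\psi\|^2 .$$

On a fixed configuration, $d_e^\dagger d_e$ vanishes unless both endpoints are occupied. In that case it projects onto a maximally entangled state of two copies of $\mathbb C^3$. The product of two such projectors sharing one vertex has norm $1/3$. Hence the sum of the $j_y$ projectors at an occupied vertex has norm at most $(j_y+2)/3$. Counting each edge from both ends,
$$\sum_ed_e^\dagger d_e\preceq\frac16\sum_{y\in S}(j_y+2)\le0.67N .$$
Since $1.05\cdot0.67<0.71$, the lemma follows. ∎

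### C.4 Combining the estimates

*Proof of Theorem 5.* Fix $S$. Let $S_h$ consist of the heavy vertices of $S$ together with their neighbors in $S$. The sum $\sum_{y\in S\text{ heavy}}j_y$ counts edges inside $S_h$, and it counts an edge twice only if both ends are heavy. By (A2) and Lemma C.1, it is at most $1.01|S_h|+O(N/\sqrt D)$.

No vertex counted by $\ell(S)$ belongs to $S_h$. Therefore
$$\ell(S)+\sum_{y\text{ heavy}}(n_yj_y+8)\le1.01N+O(N/\sqrt D).$$

Split each $M_y$ in (C.1) into its heavy and light parts, and apply Lemmas C.2–C.6. This gives
$$\langle\psi,[a,a^\dagger]\psi\rangle\ge\big(1.9-1.01-0.71-O(D^{-1/4})\big)N-\|h_0\psi\|^2 .$$
The leading constant is $0.18>1/6$, which proves the theorem for large $D$. ∎

## D From acceleration to decay

**Proposition D.1.** *For every $k$-local $A$ with $\|A\|=1$ and every real $t$,*
$$\|3^{-\mathcal N/2}A(t)\|^2\le C\Big(e^{-\gamma|t|}+e^{K|t|}\big(\zeta(A)^2+1/g\big)\Big).$$

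This implies Theorem 1. Lemma B.2(c) gives $\zeta(A)^2\le C/g$. The second-moment identity for product probes, also used in [CCH26], is $\mathbb E_\rho|\operatorname{tr}(\rho\psi)|^2=\|3^{-\mathcal N/2}\psi\|^2$. For $k$-local $B$, we have $|\langle B,\psi\rangle|\le3^{k/2}\|B\|\,\|3^{-\mathcal N/2}\psi\|$.

To prove the proposition, define the self-adjoint superoperator
$$\mathcal C=[P,\mathcal L]=2[a,a^\dagger]+\big[P,\,i[V,\cdot\,]\big].$$
By Lemma B.1, the last term is at least $-Kv_0\mathcal N$. The same lemma gives $[a,a^\dagger]\succeq-K\mathcal N$, which we use at sizes above $g/(D+1)$. Lemma B.2(a) gives $h_0^\dagger h_0\preceq2h^\dagger h+Kv_0^2\mathcal N$. So for small enough $v_0$, Theorem 5 yields an inequality on the whole operator space:
$$\mathcal C\succeq\tfrac14\mathcal N-4h^\dagger h-\frac Kg\,\mathcal N^2 .\tag{D.1}$$

For a small constant $s>0$ and real $\theta$, put
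$$F_\theta=\tanh(sP+\theta),\qquad G_\theta=\operatorname{sech}(sP+\theta).$$

**Lemma D.2.** *For all sufficiently small $s$ and all $|u|\le s$, the following hold with $K$ independent of $s$ and $\theta$.*

*(a) $|\langle\phi,(e^{uP}\mathcal Ce^{-uP}-\mathcal C)\phi\rangle|\le Ks\|\mathcal N^{1/2}\phi\|^2$.*

*(b) $\|(e^{uP}he^{-uP}-h)\phi\|\le Ks\|\mathcal N^{1/2}\phi\|$.*

*(c) $\|\mathcal Ne^{t\mathcal L}\phi\|\le e^{K|t|}\|\mathcal N\phi\|$ and $\|\mathcal NG_\theta\phi\|\le K\|\mathcal N\phi\|$.*

*(d) If $\phi$ is $m$-local, then $\|e^{\pm sP}\phi\|\le(3/2)^m\|\phi\|$. Consequently $\|3^{-\mathcal N/2}\cosh(sP)\|\le K$.*

*Proof.* By Lemma B.1(a), the $j$-fold commutator of $P$ with $\mathcal X\in\{\mathcal C,h\}$ has strength at most $K^jj!\,\|\mathcal X\|_{\rm loc}$. Sum the Taylor series, using Lemma B.1(b) for (a) and Lemma B.1(c) for (b).

The first bound in (c) follows from $\|[\mathcal N,\mathcal L]\phi\|\le K\|\mathcal N\phi\|$ and Grönwall's inequality. The same argument applies to $e^{itP}$. The second bound then follows, for $Ks\le1$, from
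$$\operatorname{sech}x=\tfrac12\int e^{iux}\operatorname{sech}(\pi u/2)\,du .$$

For (d), $P$ changes the size by one, so $\|P^j\phi\|\le K^jm(m+1)\cdots(m+j-1)\|\phi\|$. Hence $\|e^{\pm sP}\phi\|\le(1-Ks)^{-m}\|\phi\|$. For the last claim, take adjoints and sum over sizes, using $3/2<\sqrt3$. ∎

**Lemma D.3 (A bounded positive commutator).** *There is $s=s(D,r)>0$ such that, for all $\psi$ and $\theta$,*
$$\frac1s\langle\psi,[F_\theta,\mathcal L]\psi\rangle\ge\frac16\|G_\theta\psi\|^2-8\|G_\theta h\psi\|^2-|\tau(\psi)|^2-\frac Kg\|\mathcal N\psi\|^2 .$$

*Proof.* Work in an eigenbasis of $P$ and use $\tanh x-\tanh y=\sinh(x-y)\operatorname{sech}x\operatorname{sech}y$. This gives the exact identity
$$[F_\theta,\mathcal L]=G_\theta\Big(\frac12\int_{-s}^se^{uP}\mathcal Ce^{-uP}\,du\Big)G_\theta .$$
Put $\phi=G_\theta\psi$. By (D.1) and Lemma D.2(a,c), for small $s$,
$$\frac1s\langle\psi,[F_\theta,\mathcal L]\psi\rangle\ge\frac15\|\mathcal N^{1/2}\phi\|^2-4\|h\phi\|^2-\frac Kg\|\mathcal N\psi\|^2 .\tag{D.2}$$

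To bound $h\phi$, write $\psi=\cosh(sP+\theta)\phi$. Then
$$G_\theta h\psi=h\phi+\sum_\pm\tfrac12G_\theta e^{\pm(sP+\theta)}\big(e^{\mp sP}he^{\pm sP}-h\big)\phi .$$
The two prefactors $\frac12G_\theta e^{\pm(sP+\theta)}$ are contractions. By Lemma D.2(b), for small $s$,
$$4\|h\phi\|^2\le8\|G_\theta h\psi\|^2+\tfrac1{30}\|\mathcal N^{1/2}\phi\|^2 .$$

Finally, $PI=0$ implies $|\tau(\phi)|\le|\tau(\psi)|$. Thus $\|\mathcal N^{1/2}\phi\|^2\ge\|\phi\|^2-|\tau(\psi)|^2$. Substitute both estimates into (D.2). ∎

*Proof of Proposition D.1.* Replacing $H$ by $-H$ preserves all hypotheses, so assume $t\ge0$. Set $\gamma=s/6$, and for $0\le j\le k+1$ define
$$\psi_j(t)=e^{t\mathcal L}h^jA,\qquad u_j(\theta,t)=\langle\psi_j(t),(1-F_\theta)\psi_j(t)\rangle\ge0 .$$
Then $u_{k+1}=0$, and
$$-\partial_\theta u_j=\|G_\theta\psi_j\|^2\le2u_j,\qquad-\partial_tu_j=\langle\psi_j,[F_\theta,\mathcal L]\psi_j\rangle .$$

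The trace is conserved, so $|\tau(\psi_j)|\le\zeta(A)$. Lemma B.2(a) and Lemma D.2(c) give $\|\mathcal N\psi_j(t)\|\le Ce^{Kt}$. Duhamel's formula and Lemma B.2(b) then give
$$\|h\psi_j(t)-\psi_{j+1}(t)\|\le Ce^{Kt}n^{-1/2}.$$
Since $g\le n$, Lemma D.3 becomes a triangular system of transport inequalities:
$$(\partial_t-\gamma\,\partial_\theta)u_j\le32s\,u_{j+1}+C\big(\zeta(A)^2+e^{Kt}/g\big).$$

Integrate along the segment from $(\theta,\text{time})=(\gamma t,0)$ to $(0,t)$. At its initial point, the bound $1-\tanh x\le2e^{-2x}$ and Lemma D.2(d) give
$$u_j(\gamma t,0)\le2e^{-2\gamma t}\|e^{-sP}h^jA\|^2\le Ce^{-2\gamma t}.$$
Descending induction on $j$, along the same segment, yields
$$u_0(0,t)\le C(1+t)^{k+1}\big(e^{-2\gamma t}+\zeta(A)^2+e^{Kt}/g\big).$$

By Lemma D.2(d),
$$\|3^{-\mathcal N/2}A(t)\|^2\le K\|G_0A(t)\|^2\le2K\,u_0(0,t).$$
Absorbing the polynomial factor into the exponentials proves the proposition. ∎

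## E Long times and the infinite tree

Let $\Pi$ be the orthogonal projector onto $\mathcal W$.

*Proof of Theorem 2.* By Theorem 1,
$$\|\Pi e^{t\mathcal L}\Pi\|\le Ce^{-\gamma|t|/2}\qquad\text{for }|t|\le T_* .$$
Let $J$ be any interval of length $T_*$. Define a map into $L^2(J;\mathcal W)$ by $(\mathcal SB)(t)=\Pi e^{-t\mathcal L}B$. The operator $\mathcal S\mathcal S^\dagger$ has kernel $\Pi e^{(t'-t)\mathcal L}\Pi$, which involves only time differences of at most $T_*$. The Schur test gives $\|\mathcal S\|^2\le C$. In other words,
$$\int_J\|\Pi e^{-t\mathcal L}B\|^2\,dt\le C\|B\|^2 .$$
The integrand is the maximum appearing in the theorem. Cover $[t_0,t_0+T]$ by at most $1+T/T_*$ such intervals. ∎

*Proof of Corollary 3.* Let $\Pi_0$ project onto the operators commuting with $H$. For a unit $A\in\mathcal W$, take $B=\Pi_0A$, so that $\langle B,A(t)\rangle=\|B\|^2$ for all $t$. Letting $T\to\infty$ in Theorem 2 gives $\|\Pi_0A\|^2\le C/\log g$. The diagonal part of $A$ in any eigenbasis has no larger norm, which proves (a). It also follows that $\|\Pi\Pi_0\Pi\|\le C/\log g$.

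For (b), distinct gaps imply that, for Pauli strings $Q$ and $Q'$, the long-time mean of $|\langle Q',(e^{t\mathcal L}-\Pi_0)Q\rangle|^2$ equals
$$4^{-n}\sum_{i\ne j}|Q_{ij}|^2|Q'_{ij}|^2\le2^{-n}.$$
Sum over the at most $(4n)^{2k}$ pairs of strings of weight at most $k$. By Markov's inequality, $\|\Pi(e^{t\mathcal L}-\Pi_0)\Pi\|\le2^{-n/4}$ outside a set of times of the stated density. Finally, $2^{-n/4}\le C/\log g$. ∎

*Proof of Theorem 4.* Fix $t$ and a ball of radius $L$ in the tree containing the supports of $A$ and $B$. The example in Section 2.1 supplies arbitrarily large $\alpha n$-admissible models with $\|W\|\le3\sqrt D$. We may take their graphs to contain a ball of radius $L$ that is a tree, since random regular graphs have one with high probability.

Copy the given matrices $O_{xy}$ onto this ball, together with the terms of $V$ supported inside it. This changes $W$ by a matrix supported on a tree, with blocks of norm at most $2$. The change has norm at most $4\sqrt D$, so (A3) still holds for large $D_0$.

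The Pauli coefficients of $H/\|H\|$ are $O(n^{-1/2})$, and $A$ is fixed and traceless. Hence $\zeta(A)\to0$ as $n\to\infty$. Proposition D.1 bounds the upper limit of $|\langle B,A(t)\rangle|$ in these finite models by $Ce^{-\gamma|t|/2}\|A\|\,\|B\|$, with $C$ independent of $L$.

By the Lieb–Robinson bound [NS06], these correlations differ from the one on the tree by an amount tending to zero as $L\to\infty$, uniformly in $n$. ∎
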